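# Robust Fair Influence Maximization below the Logarithmic Budget Barrier: Linear Threshold, Subcritical, and Undirected Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Fair Influence Maximization (RFIM) asks for $k$ seeds that maximize the worst ratio $\rho$, over $l$ community partitions, between achieved and optimal fair influence. Gao and Ito obtain $\rho(S)\ge(1-1/e)\rho^\circ-\varepsilon$, where $\rho^\circ$ is the optimum, with about $k\ln(l/\varepsilon)$ seeds. We show that the need for the factor $\ln l$ depends on the diffusion model. For linear objectives ($\alpha=1$) and welfare objectives with exponents at least a fixed $\alpha>0$, we obtain the same guarantee in randomized polynomial time with $O(\varepsilon^{-1/\alpha}(\kappa k+\ln l))$ seeds. Here $\kappa=1$ under the Linear Threshold model on any directed graph, $\kappa=1/\eta$ under Independent Cascades with in-weights at most $1-\eta$, and $\kappa=O(\ln\ln l+\ln(1/\varepsilon))$ under undirected Independent Cascades. In the first two cases, exponentially many partitions (in $k$) therefore cost only a constant factor in seeds for fixed $\varepsilon$ and $\eta$. For small $\varepsilon$ and $\eta$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the coefficient of $k$ is optimal in these two cases up to a factor depending on $\alpha$, and the factor $\ln l$ remains necessary in the weighted cascade model. The main tool is a method for rounding randomized seeding strategies that never examines the partitions.

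**Additional Key Words and Phrases:** Fair Influence Maximization, Robust Optimization, Randomized Rounding, Percolation

## 1 Introduction

A public campaign on a social network can contact only a few people directly and relies on diffusion to reach everyone else. Influence Maximization (IM) is the problem of choosing these seeds [17]. Fair Influence Maximization (FIM) also accounts for how influence is divided among communities [20, 22]. A population can be divided into communities in many reasonable ways, and a seed set that serves one division well may serve another badly.

Gao and Ito [11] address this ambiguity with **Robust Fair Influence Maximization (RFIM)**. Each of $l$ partitions defines an objective $\sigma_q$ with $k$-seed optimum $\mathrm{OPT}_q$, and the goal is to maximize $\rho(S)=\min_q\sigma_q(S)/\mathrm{OPT}_q$. Let $\rho^\circ$ be the best value attainable with $k$ seeds. Their algorithm S-HIST uses $\lceil k\ln(6l/\varepsilon)\rceil$ seeds and guarantees

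$$\rho(S)\ \ge\ (1-1/e)\,\rho^\circ-\varepsilon. \tag{1}$$

Reductions from set cover suggest that the factor $\ln l$ is the price of robustness [11, 14, 18]. However, RFIM has a feature that general robust optimization lacks: all its objectives measure the same diffusion process. We show that this feature can remove the factor.

**Example 1.1.** Suppose that a community is fully served as soon as one of $s_1,\dots,s_d$ is seeded, and that a randomized strategy seeds each with probability $1/d$. Independent rounding then misses the community with constant probability. Under the Independent Cascade (IC) model, direct edges of probability one can create this situation for an arbitrary family of $d$-sets, which yields set cover. Under the Linear Threshold (LT) model, it can be created by a chain $s_d\to\dots\to s_1$ leading into the community. Now the single seed $s_1$ protects every community downstream of the chain, in every partition.

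We prove that a small set of such shared *sentinels* always exists in three classes of networks. Once the sentinels are seeded, random sampling fails on any given objective with exponentially small probability. Table 1 lists the consequences.

**Table 1. Seeds needed for guarantee (1) in polynomial time.** Constants depend on $\alpha$, and the success probability is constant. The lower bounds hold under the conditions of Theorem 3.1.

| Diffusion model | Seeds that suffice | Necessary coefficient of $k$ |
|---|---|---|
| LT, any directed graph | $O(\varepsilon^{-1/\alpha}(k+\ln l))$ | $\Omega(\varepsilon^{-1/\alpha})$ |
| IC, in-weights $\le1-\eta$ | $O(\varepsilon^{-1/\alpha}(k/\eta+\ln l))$ | $\Omega(\varepsilon^{-1/\alpha}/\eta)$ |
| IC, undirected | $O(\varepsilon^{-1/\alpha}(k\ln\frac{\ln 2l}{\varepsilon}+\ln l))$ | $\Omega(\varepsilon^{-1/\alpha})$ |
| IC, weighted cascade | $\lceil k\ln(6l/\varepsilon)\rceil$ [11] | $(1-\xi)\ln l$, any fixed $\xi>0$ |

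**Remark 1 (Scope).** The error for partition $q$ is $\varepsilon\,\mathrm{OPT}_q$, so the guarantee remains meaningful when $k$ seeds reach only a tiny fraction of each community. It is additive in $\rho$, as in [11], and does not conflict with the multiplicative hardness proved there. Our results are asymptotic. For a handful of partitions, the budget of S-HIST is smaller than ours.

Our contributions are as follows.

1. We give an algorithm with the new upper bounds in Table 1 (Theorem 4.1).
2. In the same three models, we round any randomized seeding strategy without seeing the partitions or their individual fairness parameters (Theorem 4.2).
3. We prove the lower bounds in Table 1 (Theorem 3.1). In particular, the same edge weights $1/\mathrm{InDeg}(v)$ allow a constant coefficient under LT and force a logarithmic one under IC.

**Organization:** Section 2 discusses earlier work. Section 3 defines the problem and states the lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 concludes. Two proofs appear in the appendices.

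## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [17] established the live-edge descriptions of IC and LT and the submodularity of influence. We borrow the word "sentinel" from HIST [12], where sentinels shorten reverse searches. Our sentinels serve a different purpose.

Our constructions use several known ideas: sampling followed by repair, as for $\varepsilon$-nets [6]; the maximum principle for Markov chains [16]; and the Harris and van den Berg–Kesten (BK) inequalities [13, 3]. The method of splitting a percolation cluster into edge-disjoint pieces before applying BK follows Hutchcroft [15].

### 2.2 Fair Influence Maximization

Fish et al. [9] and Tsang et al. [22] study maximin fairness, and Rahmattalabi et al. [20] introduce the welfare objective used here. Becker et al. [2] obtain constant-factor guarantees for randomized seeding, in expectation over the seed set. RFIM requires a single set that is good for every partition.

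### 2.3 Robust Influence Maximization

The saturation method of Krause et al. [18] multiplies the budget by roughly $\ln l$. It was applied to influence in [14] and to RFIM in [11]. Chen et al. [5] compute robust distributions by multiplicative weights, and we use their method as a subroutine.

Another line of work first selects the elements with large marginal value for some objective and then applies concentration [4, 23, 22, 21, 1]. The first step spends at least order $l$ elements in the worst case. For example, Spaeh and Miyauchi [21] obtain $1-1/e-\varepsilon$ within budget when $k=\Omega(\varepsilon^{-3}l\log l)$, or when all singleton values are assumed small. We follow the same two-step outline, but our first step handles all objectives at once.

## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge k$ nodes and edge weights $p_e\in(0,1]$. The *in-weight* of a node is the total weight of its incoming edges.

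Under IC, each edge $e$ is live independently with probability $p_e$. Under LT, in-weights are at most one, and each node independently selects at most one incoming edge to be live, selecting $e$ with probability $p_e$. Let $u_v(S)$ be the probability that $v$ is reachable from $S$ along live edges. We distinguish three kinds of IC network.

- A network is *$\eta$-subcritical* if all in-weights are at most $1-\eta$.
- It is a *weighted cascade* if $p_{(u,v)}=1/\mathrm{InDeg}(v)$. This is the experimental setting of [11].
- It is *undirected* if $p_{(u,v)}=p_{(v,u)}$. We may then use one coin per undirected edge, so that $u_v(S)=\Pr[K_v\cap S\ne\emptyset]$, where $K_v$ is the live component of $v$.

A *lottery* is a random $k$-subset $T$ of $V$ with an explicitly listed distribution. Its marginals are $x_s=\Pr[s\in T]$. We write $x(H)=\sum_{s\in H}x_s$, and $x_H$ for $x$ with the coordinates outside $H$ set to zero. For a set function $f$, let $f(Y\mid S)=f(Y\cup S)-f(S)$.

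### 3.2 Robust Fair Influence Maximization

#### 3.2.1 Fair Influence under a Single Partition

Fix $\alpha\in(0,1]$. Constants in $O(\cdot)$ may depend on $\alpha$. An *$\alpha$-fair objective* is a nonzero function

$$\sigma(S)=\sum_j c_j\Big(\sum_{v\in C_j}u_v(S)\Big)^{a_j},\qquad c_j\ge0,\quad a_j\in[\alpha,1],$$

where the nonempty communities $C_j$ partition $V$. This includes both objectives of [11]. Linear aggregation has $a_j=1$, and welfare-based fairness has $c_j=|C_j|^{1-a_j}$.

Let $\mathrm{OPT}(\sigma)=\max_{|S|\le k}\sigma(S)$. The function $\sigma$ is monotone and submodular, and hence subadditive. Splitting a set into blocks of size at most $k$ shows that every random set $R$ satisfies

$$\mathbb E\,\sigma(R)\le(1+\mathbb E|R|/k)\,\mathrm{OPT}(\sigma). \tag{2}$$

Subadditivity of $t\mapsto t^{a_j}$ also gives

$$\sigma(Y\mid Z)\le\sum_jc_j\Big(\sum_{v\in C_j}u_v(Y\mid Z)\Big)^{a_j}. \tag{3}$$

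#### 3.2.2 Fair Influence under Multiple Partitions

An RFIM instance consists of $\alpha$-fair objectives $\sigma_1,\dots,\sigma_l$ on one network. Put $\mathrm{OPT}_q=\mathrm{OPT}(\sigma_q)$ and $\rho(S)=\min_q\sigma_q(S)/\mathrm{OPT}_q$. Let $S^\circ$ maximize $\rho$ over sets of size at most $k$, and let $\rho^\circ=\rho(S^\circ)\le1$.

#### 3.2.3 Hardness

The following lower bounds are proved in Appendix A.

**Theorem 3.1.** *Fix $\alpha\in(0,1]$, $C>0$, and $\varepsilon>0$ such that $D=(2\varepsilon)^{-1/\alpha}\ge100$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves (1) with probability at least $2/3$ using at most $\beta k+C\ln l$ seeds, in any of the following cases:*

*(a) $\beta=D/2$, under LT or undirected IC;*

*(b) $\beta=D/(200\eta)$, under $\eta$-subcritical IC, for fixed $\eta\in(0,1/8]$;*

*(c) $\beta=(1-\xi)\ln l$, under weighted cascades, for fixed $\xi\in(0,1)$.*

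*This holds with two communities per partition, for linear objectives if $\alpha=1$ and for welfare objectives with common exponent $\alpha$ otherwise.*

## 4 Method

For an accuracy $\varepsilon\in(0,1/2]$ and a confidence parameter $\Lambda\ge1$, define

$$\kappa(\varepsilon,\Lambda)=\begin{cases}1&\text{under LT},\\ 1/\eta&\text{under $\eta$-subcritical IC},\\ \ln(\min\{k,\Lambda\}/\varepsilon)&\text{under undirected IC}.\end{cases}$$

Throughout this section the network belongs to one of these three classes. Estimation errors and running times are treated in Section 4.3.

### 4.1 The Sentinel-and-Sample Algorithm

Algorithm 1 repeatedly computes a lottery that closes part of the remaining gap and converts it into seeds.

**Algorithm 1: Sentinel-and-Sample$(\varepsilon,\delta)$**

1. Run greedy on each $\sigma_q$ to obtain a number $N_q$ with $(1-1/e-\varepsilon/4)\mathrm{OPT}_q\le N_q\le\mathrm{OPT}_q$. Put $f_q=\min\{1,\sigma_q/N_q\}$.
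2. Set $S=\emptyset$, $I=\lceil\log_{4/3}(2/\varepsilon)\rceil$, and $\Lambda=\ln(8l/\delta)$.
3. For $i=1,\dots,I$, with $\varepsilon_i=(3/4)^{i-1}/8$:
   - Compute a lottery $T$ satisfying (4) below.
   - Add $\mathrm{Round}(T,\varepsilon_i,\Lambda+I-i)$ to $S$.
4. Return $S$.

**Theorem 4.1.** *Fix $\alpha\in(0,1]$. Consider RFIM with $\alpha$-fair objectives under LT, $\eta$-subcritical IC, or undirected IC. For $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\ln(8l/\delta)$, Algorithm 1 returns*

$$O\big(\varepsilon^{-1/\alpha}(\kappa(\varepsilon,\Lambda)\,k+\Lambda)\big)$$

*seeds that satisfy (1) with probability at least $1-\delta$. Its running time is polynomial in $n,l,1/\varepsilon,\kappa$ and $\Lambda$. If the values $\mathrm{OPT}_q$ are supplied and used as $N_q$, the guarantee improves to $\rho(S)\ge\rho^\circ-\varepsilon$.*

The proof uses the following property of Round, which is established in Section 4.2.

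**Theorem 4.2 (Oblivious rounding).** *In each of the three models, given a lottery $T$, $\varepsilon\in(0,1/2]$, and $\Lambda\ge1$, Round returns a random set $R$ of size $O(\varepsilon^{-1/\alpha}(\kappa(\varepsilon,\Lambda)k+\Lambda))$ without access to any objective. For each $\alpha$-fair $\sigma$, with probability at least $1-2e^{-\Lambda}$,*

$$\sigma(S\cup R)\ge\mathbb E_T\min\{\mathrm{OPT}(\sigma),\sigma(S\cup T)\}-\varepsilon\,\mathrm{OPT}(\sigma)\qquad\text{for all }S\subseteq V.$$

*Proof of Theorem 4.1.* Each $f_q$ is monotone and submodular, and $f_q(S^\circ)\ge\rho^\circ$. Let $\Gamma(S)=\max\{0,\rho^\circ-\min_qf_q(S)\}$. In stage $i$ we require

$$\mathbb E\,f_q(S\cup T)\ge\rho^\circ-\Gamma(S)/e-\varepsilon_i\qquad\text{for all }q. \tag{4}$$

Following [5], run Hedge [10] on the $l$ objectives for $O(\varepsilon_i^{-2}\ln 2l)$ rounds. Given the current distribution $w$ on objectives, choose a $k$-set $Y$ greedily for $F(Y)=\sum_qw_qf_q(S\cup Y)$, and give objective $q$ the loss $f_q(S\cup Y)$. The greedy guarantee [19], with slack for estimation, gives

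$$F(Y)\ge(1-1/e)F(S^\circ)+F(\emptyset)/e-\varepsilon_i/2\ge\rho^\circ-\Gamma(S)/e-\varepsilon_i/2.$$

The average regret of Hedge is at most $\varepsilon_i/2$. Hence the uniform lottery over the chosen sets satisfies (4).

Apply Theorem 4.2 to every $\sigma_q$. Since $\mathrm{OPT}_q/2\le N_q\le\mathrm{OPT}_q$, it yields $f_q(S\cup R)\ge\mathbb E f_q(S\cup T)-2\varepsilon_i$. Therefore

$$\Gamma(S\cup R)\le\Gamma(S)/e+3\varepsilon_i.$$

Because $1/e+3/8<3/4$, induction gives $\Gamma\le(3/4)^i$ after stage $i$. At the end, $\min_qf_q(S)\ge\rho^\circ-\varepsilon/2$. Both guarantees now follow from the bounds on $N_q$.

The calls to Round fail with total probability at most $\sum_i2le^{-(\Lambda+I-i)}<\delta/2$. We allot the other $\delta/2$ to the remaining estimates.

Finally, $\varepsilon_i\ge(4/3)^{I-i}\varepsilon/16$ and $\kappa(\varepsilon_i,\Lambda+I-i)=O(\kappa(\varepsilon,\Lambda))$. The number of seeds is thus

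$$O\Big(\varepsilon^{-1/\alpha}\sum_{t\ge0}(3/4)^{t}(\kappa k+\Lambda+t)\Big)=O\big(\varepsilon^{-1/\alpha}(\kappa k+\Lambda)\big).\qquad\square$$

### 4.2 An Oblivious Rounding Algorithm

#### 4.2.1 Sentinel Sets and Sampling

Sampling is unreliable when an objective draws much of its value from nodes of small total marginal probability. A sentinel set rules this out for all objectives simultaneously.

**Definition 4.3.** Let $r\ge2$ be an integer and $1\le h\le k$. A set $Z$ is an *$(r,h)$-sentinel set* for $T$ if every $\alpha$-fair $\sigma$ and every $H\subseteq V$ with $x(H)\le h/r$ satisfy

$$\mathbb E\,\sigma(T\cap H\mid Z)\le16\,r^{-\alpha}\,\mathrm{OPT}(\sigma).$$

**Algorithm 2: Round$(T,\varepsilon,\Lambda)$**

1. Set $r=\lceil(32/\varepsilon)^{1/\alpha}\rceil$, $h=\min\{k,\Lambda\}$, and $M=\lceil2rk(1+\Lambda/h)\rceil$.
2. Construct an $(r,h)$-sentinel set $Z$, with failure probability at most $e^{-\Lambda}$.
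3. Draw $s_1,\dots,s_M$ independently from the distribution $x/k$.
4. Return $Z\cup\{s_1,\dots,s_M\}$.

*Proof of Theorem 4.2.* We have $M=O(r(k+\Lambda))$, and Propositions 4.7 and 4.10 below give $|Z|=O(r\kappa k)$. This proves the size bound.

Suppose that $Z$ is a sentinel set. Fix $\sigma$ and scale it so that $\mathrm{OPT}(\sigma)=1$. Put $R_t=Z\cup\{s_1,\dots,s_t\}$ and $\Delta_t=\mathbb E_T\,\sigma(T\mid R_t)$. By submodularity, $\Delta_t$ is nonincreasing. Define

$$Y_t=\begin{cases}\min\{1,\,h\,\sigma(s_t\mid R_{t-1})\}&\text{if }\Delta_{t-1}>\varepsilon,\\1&\text{otherwise.}\end{cases}$$

We claim that $\mathbb E[Y_t\mid R_{t-1}]\ge h/(rk)$. Only the first case needs proof. Let $H=\{s:\sigma(s\mid R_{t-1})>1/h\}$. If $x(H)>h/r$, then $Y_t=1$ with probability at least $h/(rk)$. Otherwise, submodularity gives

$$\varepsilon<\Delta_{t-1}\le\mathbb E\,\sigma(T\cap H\mid Z)+\sum_{s\notin H}x_s\,\sigma(s\mid R_{t-1}).$$

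The first term is at most $\varepsilon/2$ by Definition 4.3. The sum is therefore at least $\varepsilon/2\ge1/r$, which proves the claim.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the claim and Markov's inequality give

$$\Pr\Big[\sum_tY_t<h\Big]\le e^h\,\mathbb E\,e^{-\sum_tY_t}\le e^{h-Mh/(2rk)}\le e^{-\Lambda}.$$

Suppose that $\sum_tY_t\ge h$. If $\Delta_M>\varepsilon$, every $Y_t$ is of the first kind, so $\sigma(R_M)\ge\sum_tY_t/h\ge1$. If $\Delta_M\le\varepsilon$, then $\mathbb E\,\sigma(S\cup T)\le\sigma(S\cup R_M)+\varepsilon$ for every $S$. Either case gives the conclusion. $\square$

#### 4.2.2 Amplification

To verify Definition 4.3, we show that $r$ independent copies of $T\cap H$ are worth about $r^\alpha$ times as much as one. Together they contain at most $k$ nodes on average, so one copy must be worth little compared with $\mathrm{OPT}(\sigma)$.

**Lemma 4.4.** *Let $x(H)\le k/r$, and let $T_1,\dots,T_r$ be independent copies of $T\cap H$. Suppose that set functions $A_v$ and random variables $B_{v,i}$ satisfy, for all $v$ and $i$,*

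$$0\le B_{v,i}\le A_v(T_i),\qquad\mathbb E[B_{v,i}\mid T_i]\ge\tfrac12A_v(T_i),\qquad\sum_iB_{v,i}\le u_v\Big(\bigcup_iT_i\Big).$$

*Then every $\alpha$-fair $\sigma$ satisfies*

$$\mathbb E\sum_jc_j\Big(\sum_{v\in C_j}A_v(T\cap H)\Big)^{a_j}\le4r^{-\alpha}\,\mathrm{OPT}(\sigma).$$

*Proof.* Fix a community with exponent $a$, and let $A_i$ and $B_i$ be the sums of $A_v(T_i)$ and $B_{v,i}$ over its nodes. Concavity gives $(\sum_iB_i)^a\ge r^{a-1}\sum_iB_i^a$. Moreover, $B_i^a\ge A_i^{a-1}B_i$ whenever $A_i>0$, so $\mathbb E B_i^a\ge\frac12\mathbb EA_i^a$. Hence

$$\mathbb E\Big(\sum_iB_i\Big)^a\ge\tfrac12r^\alpha\,\mathbb EA_1^a.$$

Multiply by $c_j$ and sum over communities. The resulting left side is at most $\mathbb E\,\sigma(\bigcup_iT_i)$, which is at most $2\,\mathrm{OPT}(\sigma)$ by (2). $\square$

#### 4.2.3 Sentinels under LT and Subcritical IC

A *reverse path* from $v$ is a sequence $\pi=(v_0=v,v_1,\dots,v_t)$ of distinct nodes with $t\ge0$ and $(v_{i+1},v_i)\in E$. Let $p(\pi)$ be the product of its edge weights. In both models, $\pi$ is live with probability $p(\pi)$. Let $\Pi_Z(v)$ be the set of reverse paths from $v$ that contain no node of $Z$, and define

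$$g_{x,Z}(v)=\sum_{\pi\in\Pi_Z(v)}p(\pi)\,x_{\mathrm{end}(\pi)}.$$

Since in-weights are at most one, we can interpret this sum under LT even when the actual model is IC. Under LT, the live reverse paths from $v$ are the prefixes of a single *trail*. Thus $g_{x,Z}(v)$ is the expected $x$-weight of that trail before its first node in $Z$. Also, if no path in a family of reverse paths from $v$ is a prefix of another, their values $p(\pi)$ sum to at most one.

**Lemma 4.5.** *If in-weights are at most one, then for any $\theta\in(0,1)$ a randomized procedure finds $Z$ with $|Z|\le172k/\theta$ and $g_{x,Z}(v)\le\theta$ for all $v$.*

*Proof.* Let $U_0=V$ and $\theta_j=2^{-j-1}\theta$. In round $j=0,1,\dots$, form $Z_j$ by including each $s\in U_j$ independently with probability $1-e^{-16x_s/\theta_j}$. For each $s\in U_j$, estimate $g_j(s):=g_{x_{U_j},Z_j}(s)$ to within $\theta_j/4$. Put $s$ in $U_{j+1}$ if the estimate exceeds $3\theta_j/4$.

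Consider a fixed trail whose nodes have $x_{U_j}$-weights $y_0,y_1,\dots$. Its expected weight before $Z_j$ is

$$\sum_iy_i\,e^{-16(y_0+\dots+y_i)/\theta_j}\le\int_0^\infty e^{-16t/\theta_j}\,dt=\theta_j/16.$$

Hence $\mathbb E\,g_j(s)\le\theta_j/16$. A retained node has $g_j(s)>\theta_j/2$, so each node of $U_j$ is retained with probability at most $1/8$.

It follows that $\mathbb E\,x(U_j)\le8^{-j}k$. Thus $Z=\bigcup_jZ_j$ has expected size at most $\sum_j32\cdot4^{-j}k/\theta<43k/\theta$. With probability at least $1/2$, the set $U_j$ is empty after $\lceil\log_8 4n\rceil$ rounds and $|Z|\le172k/\theta$. Otherwise we restart.

The sets $W_j=U_j\setminus U_{j+1}$ now partition $V$, and $g_j(s)\le\theta_j$ for $s\in W_j$. Fix any $v$. Split each path of $\Pi_Z(v)$ that ends in $W_j$ at its first node $s\in W_j$. The values $p(\cdot)$ of the possible prefixes sum to at most one. For each prefix, the suffixes contribute at most $g_j(s)\le\theta_j$. Therefore $g_{x_{W_j},Z}(v)\le\theta_j$, and summing over $j$ proves the lemma. $\square$

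Lemma 4.5 bounds an unconditional expectation. We need a bound conditional on $v$ being reached, which may be an extremely rare event.

In a realization, let $\mathrm{dist}_v(s)$ be the length of a shortest live path in $\Pi_Z(v)$ ending at $s$, or $\infty$ if there is none. Let $\mathrm{dist}_v(Y)=\min_{s\in Y}\mathrm{dist}_v(s)$, and define

$$\mathrm{Far}_v(Y)=\{s:\mathrm{dist}_v(Y)\le\mathrm{dist}_v(s)<\infty\}.$$

**Lemma 4.6.** *Let $\kappa=1$ under LT and $\kappa=1/\eta$ under $\eta$-subcritical IC. If $g_{x,Z}\le\theta$ everywhere, then for all $v$ and $Y$,*

$$\mathbb E\,x(\mathrm{Far}_v(Y))\le\kappa\theta\,\Pr[\mathrm{dist}_v(Y)<\infty].$$

*Proof.* Order the paths of $\Pi_Z(v)$ that end in $Y$ by length, breaking ties arbitrarily. Let $\mathcal E_\pi$ be the event that $\pi=(v_0,\dots,v_t)$ is the first live one. These events partition $\{\mathrm{dist}_v(Y)<\infty\}$, outside which $\mathrm{Far}_v(Y)$ is empty. It suffices to bound the expectation given $\mathcal E_\pi$ by $\kappa\theta$.

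Under LT, $\mathcal E_\pi$ fixes only the choices of $v_0,\dots,v_{t-1}$. Each node of $\mathrm{Far}_v(Y)$ ends a live reverse path from $v_t$ that avoids these nodes and $Z$. The conditional expectation is therefore at most $g_{x,Z}(v_t)\le\theta$.

Under IC, $\mathcal E_\pi$ implies $\mathrm{dist}_v(v_i)=i$ for all $i$. Take a shortest live path to a node $s\in\mathrm{Far}_v(Y)$, and let $v_i$ be its last node on $\pi$. Its remainder $\pi'\in\Pi_Z(v_i)$ uses no edge of $\pi$ and has length at least $t-i$.

Given that $\pi$ is live, $\mathcal E_\pi$ is a decreasing event in the other edges. Harris' inequality [13] says that increasing and decreasing events are negatively correlated under a product measure. Thus $\Pr[\pi'\text{ live}\mid\mathcal E_\pi]\le p(\pi')$.

Split $\pi'$ after $t-i$ edges. The values $p(\cdot)$ of the possible prefixes sum to at most $(1-\eta)^{t-i}$, and for each prefix the suffixes contribute at most $\theta$. Summing over $i$ gives at most $\theta/\eta$. $\square$

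**Proposition 4.7.** *Under LT or $\eta$-subcritical IC, Lemma 4.5 with $\theta=1/(2r\kappa)$ gives an $(r,h)$-sentinel set of size $O(r\kappa k)$, for every $1\le h\le k$.*

*Proof.* Fix $H$ with $x(H)\le k/r$, and let $A_v(Y)=\Pr[\mathrm{dist}_v(Y)<\infty]$. If $Y$ reaches $v$ and $Z$ does not, then every live path from $Y$ to $v$ avoids $Z$. Hence $u_v(Y\mid Z)\le A_v(Y)$.

Given $T_1,\dots,T_r$, let $B_{v,i}$ be the probability, over the realization, that $\mathrm{dist}_v(T_i)<\infty$ and no other $T_{i'}$ meets $\mathrm{Far}_v(T_i)$. These $r$ events are disjoint: if $\mathrm{dist}_v(T_i)\le\mathrm{dist}_v(T_{i'})<\infty$, then $T_{i'}$ meets $\mathrm{Far}_v(T_i)$. Each event implies that $\bigcup_iT_i$ reaches $v$. By independence, a union bound, and Lemma 4.6,

$$\mathbb E[A_v(T_i)-B_{v,i}\mid T_i]\le(r-1)\kappa\theta\,A_v(T_i)\le\tfrac12A_v(T_i).$$

Lemma 4.4 and (3) complete the proof. $\square$

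#### 4.2.4 Sentinels under Undirected IC

Here in-weights are unrestricted and giant components may occur, so we work with components in place of paths. Put $\lambda=1/(6r)$ and $\gamma=1/(6rh)$. Call a live component $K$ *exposed* if $x(K)\ge\lambda$ and $K\cap Z=\emptyset$.

**Lemma 4.8.** *A randomized procedure finds $Z$ of size $O(rk\ln(rh))$ such that $\Pr[K_s\text{ is exposed}]\le\gamma$ for every $s$.*

*Proof.* Include each $s$ independently with probability $1-\gamma^{x_s/\lambda}$. This selects at most $(k/\lambda)\ln(1/\gamma)$ nodes on average. Let $\Phi(Z)$ be the expected number of exposed components. Each realization has at most $k/\lambda$ components of weight at least $\lambda$, and the sample misses each with probability at most $\gamma$. Hence $\mathbb E\,\Phi(Z)\le\gamma k/\lambda$.

Now estimate the exposure probabilities to within $\gamma/4$. While some node $s$ has an estimate above $3\gamma/4$, add it to $Z$. This reduces $\Phi$ by $\Pr[K_s\text{ is exposed}]>\gamma/2$, so at most $2k/\lambda$ nodes are added on average. Restart if the total size exceeds twice the bound on its mean. $\square$

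The next lemma converts this absolute bound into a relative one.

**Lemma 4.9.** *For this $Z$, every node $v$, and every $H\subseteq V$,*

$$\Pr[x_H(K_v)\ge3\lambda,\ K_v\cap Z=\emptyset]\le\frac{\gamma\,x(H)}{\lambda}\,\Pr[x_H(K_v)\ge\lambda].$$

*Proof.* For increasing events, let $\mathcal A\circ\mathcal B$ mean that $\mathcal A$ and $\mathcal B$ are witnessed by disjoint sets of live edges. Appendix B proves that for every decreasing event $\mathcal D$,

$$\Pr[(\mathcal A\circ\mathcal B)\cap\mathcal D]\le\Pr[\mathcal A]\,\Pr[\mathcal B\cap\mathcal D]. \tag{5}$$

Let $\mathcal E$ be the event on the left side of the lemma, and suppose that it occurs. Root a spanning tree of $K_v$ at $v$, and weigh nodes by $x_H$. Choose a deepest node $z$ whose subtree has weight at least $\lambda$. Starting from $\{z\}$, attach child subtrees of $z$ one at a time until the weight is at least $\lambda$. Call the resulting tree $Q$.

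Each child subtree weighs less than $\lambda$, so $x_H(Q\setminus\{z\})<2\lambda$. Deleting $Q\setminus\{z\}$ therefore leaves a tree that contains $v$, has weight at least $\lambda$, and shares no edge with $Q$.

Set $\mathcal A=\{x_H(K_v)\ge\lambda\}$, $\mathcal B_s=\{x(K_s)\ge\lambda\}$, and $\mathcal D_s=\{K_s\cap Z=\emptyset\}$. The two trees show that $(\mathcal A\circ\mathcal B_s)\cap\mathcal D_s$ occurs for every $s\in Q$. Since $x_H(Q)\ge\lambda$, inequality (5) and Lemma 4.8 give

$$\lambda\Pr[\mathcal E]\le\sum_{s\in H}x_s\Pr[(\mathcal A\circ\mathcal B_s)\cap\mathcal D_s]\le\gamma\,x(H)\Pr[\mathcal A].\qquad\square$$

**Proposition 4.10.** *Under undirected IC, the set of Lemma 4.8 is an $(r,h)$-sentinel set.*

*Proof.* Fix $\sigma$ and $H$ with $x(H)\le h/r$. Define

$$A_v(Y)=\Pr[x_H(K_v)<3\lambda,\ K_v\cap Y\ne\emptyset],\qquad y_v=\Pr[x_H(K_v)\ge\lambda].$$

Since $\gamma x(H)/\lambda\le1/r$, Lemma 4.9 gives $u_v(Y\mid Z)\le A_v(Y)+y_v/r$. Write $y(C)=\sum_{v\in C}y_v$. By (3),

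$$\sigma(T\cap H\mid Z)\le\sum_jc_j\Big(\sum_{v\in C_j}A_v(T\cap H)\Big)^{a_j}+r^{-\alpha}\sum_jc_j\,y(C_j)^{a_j}. \tag{6}$$

For the first sum, let $B_{v,i}$ be the probability that $x_H(K_v)<3\lambda$ and $K_v$ meets $T_i$ but no other $T_{i'}$. These events are disjoint. A component of weight below $3\lambda$ meets one of the other copies with probability at most $3\lambda r=1/2$. Thus Lemma 4.4 bounds the expectation of the first sum by $4r^{-\alpha}\mathrm{OPT}(\sigma)$.

For the second sum, form $R$ by including each $s\in H$ independently with probability $1-e^{-x_s/\lambda}$. Then $\mathbb E|R|\le6h\le6k$. For fixed $R$, put

$$y'_v=\Pr[x_H(K_v)\ge\lambda,\ K_v\cap R\ne\emptyset].$$

We have $y'_v\le\min\{y_v,u_v(R)\}$ and $\mathbb E\,y'_v\ge(1-1/e)y_v$. Whenever $y(C_j)>0$, we also have $y'(C_j)^{a_j}\ge y(C_j)^{a_j-1}y'(C_j)$. Together with (2), this yields

$$(1-1/e)\sum_jc_j\,y(C_j)^{a_j}\le\mathbb E\,\sigma(R)\le7\,\mathrm{OPT}(\sigma).$$

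The second term of (6) is therefore at most $12r^{-\alpha}\mathrm{OPT}(\sigma)$. $\square$

**Remark 2.** Theorem 4.2 applies to families too large to list. For example, a binary dendrogram has at most $4^k$ cuts into at most $k$ communities. Under LT, $O(\varepsilon^{-1/\alpha}k)$ seeds match a given lottery, up to $\varepsilon$ times each optimum, on the exponent-$\alpha$ welfare objectives of all these cuts.

An additive term of order $\ln l$ is unavoidable when rounding lotteries. Take $2t$ isolated nodes with $t\ge k$, and for each $t$-subset an objective counting the seeds in it. The uniform lottery attains half of each of these $l\le4^t$ optima, yet every set of at most $t$ seeds scores zero on one of them.

### 4.3 Complexity

All required quantities can be estimated by simulation. Seeding one node of $C_j$ shows that $c_j\le\mathrm{OPT}(\sigma)$. Hence an error of $\zeta\le1/n$ in every $u_v(S)$ changes $\sigma(S)$ by at most $n(n\zeta)^\alpha\mathrm{OPT}(\sigma)$. For fixed $\alpha$, Hoeffding's inequality therefore gives any inverse-polynomial accuracy relative to $\mathrm{OPT}(\sigma)$ with polynomially many simulations. This suffices for greedy and Hedge.

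The sentinel constructions estimate means of variables in $[0,k]$ to within $\theta_j/4$ or $\gamma/4$. Both tolerances are inverse polynomial, since $j=O(\log n)$. Each attempt succeeds with probability at least $1/2$. We make $O(\Lambda)$ attempts and use $Z=\emptyset$ if all fail, so the size and time bounds always hold.

The proofs allow arbitrary errors within the stated tolerances. With fresh simulations for each estimate, a union bound makes all estimates accurate with the required probability.

## 5 Conclusion and Future Work

Under LT and subcritical IC, with fairness exponents bounded away from zero, the coefficient of $k$ in the RFIM budget is independent of the number of partitions. It is governed by the accuracy, the inequality aversion and, under IC, the distance $\eta$ from criticality. In the weighted cascade model, where $\eta=0$, the logarithmic factor of the saturation method is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

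For undirected IC we reduce the factor $\ln l$ to $\ln\ln l$, but we do not know whether it can be removed. Other directions are to obtain nearly linear running time and to evaluate sentinel sets experimentally.

## Appendix A: Proof of Theorem 3.1

We reduce from minimum hitting set, with ground set $X$ and a family $\mathcal F$ of $l$ nonempty sets. We use two known results, each valid for every fixed $\xi>0$.

- If all sets have a fixed size $d\ge3$, approximation within $d-1-\xi$ is NP-hard [7].
- In general, approximation within $(1-\xi)\ln l$ is NP-hard [8].

In the second case we pad the sets with private elements to a common size $d$. This preserves the optimum.

**The networks.** The elements of $X$ are nodes. For a parameter $M$, we construct a community $C_F$ for each $F\in\mathcal F$. Its expected number $y_F(S)$ of active nodes will satisfy

$$y_F(S)\le Mp_++|S|,\qquad y_F(S)\ge Mp_-\ \text{ if }S\cap F\ne\emptyset,\qquad y_F(S)\le|S|\ \text{ if }S\cap F=\emptyset. \tag{7}$$

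Under LT, $C_F$ consists of $M$ new nodes. Each has an incoming edge of weight $1/d$ from every element of $F$. Then (7) holds with $p_-=1/d$ and $p_+=1$.

Under undirected IC, attach $M$ private leaves to each element by edges of probability one. Let $C_F$ contain the leaves of the elements of $F$. A seeded leaf can be replaced by its element without changing any objective. After this replacement, (7) holds with $p_-=1$ and $p_+=d$.

For (b), let $\mu=1-\eta$ and $L=\lfloor1/(2\eta)\rfloor-1$. For (c), let $\mu=1$ and $L=d$. In both cases $\mu^{L+1}\ge1/2$, and we will have $L\le d$.

A gadget for $F$ has a root in layer $0$ and $W=L^2$ nodes in each of layers $1,\dots,L$. Every node of layer $t<L$ has an incoming edge of probability $\mu/W$ from every node of layer $t+1$. Every node of layer $L$ has an incoming edge of probability $\mu/d$ from every element of $F$. The network is $\eta$-subcritical in (b) and a weighted cascade in (c). Let $C_F$ contain the roots of $M$ separate gadgets. We claim that (7) holds with $p_+=4/L$ and $p_-=1/(6d)$.

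At most $|S|$ gadgets contain a seed. In any other gadget, the root is active only if $S$ meets $F$ and a live path joins layer $L$ to the root. The probability of such a path is at most the probability $q_L$ that a branching process with offspring law $\mathrm{Bin}(W,1/W)$ survives $L$ generations. For $W\ge2$,

$$q_{t+1}=1-(1-q_t/W)^W\le q_t-q_t^2/4.$$

Thus $1/q_{t+1}\ge1/q_t+1/4$, and $q_L\le4/L$. This bound is trivial when $L=1$.

For the lower bound, let $N$ count the live paths from a fixed element of $F$ to a root. The ratio $\mathbb EN^2/(\mathbb EN)^2$ is the mean, over two independent uniformly random such paths, of the product of $1/p_e$ over their shared edges. Restrict this product to the edges within layers $0,\dots,t$. Let $\phi_t$ and $\psi_t$ be the contributions to its mean from pairs that agree and disagree, respectively, in layer $t$. Then $\phi_0=1$, $\psi_0=0$, and

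$$\phi_{t+1}=\phi_t/\mu+\psi_t/W,\qquad\psi_{t+1}\le\phi_t+\psi_t.$$

So $\phi_t+\psi_t/L$ grows by a factor of at most $(1+1/L)/\mu$ per layer. Using $L\le d$, we obtain

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}=\frac d\mu\phi_L+\psi_L\le e\,d\,\mu^{-(L+1)}\le6d.$$

Cauchy–Schwarz gives $\Pr[N>0]\ge1/(6d)$, which proves the claim.

**The parameters.** In (a), take $d=\lfloor D\rfloor$. In (b), take $d=\lfloor LD/24\rfloor\ge L$. In all three cases $p_-/p_+\ge1/D$, so $(p_-/p_+)^\alpha\ge2\varepsilon$.

In (a) and (b) we also have $\beta\le d-2$. For (b), this follows from $L\ge1/(4\eta)$ and $D/\eta\ge800$.

**The objectives.** The partition for $F$ is $\{C_F,V\setminus C_F\}$. Let $n_0$ be the number of nodes constructed so far. If $\alpha=1$, give the two communities the weights $1/2$ and $1/(2n_0)$. If $\alpha<1$, add $\lceil n_0^{1/(1-\alpha)}\rceil$ isolated nodes, place them in every $C_F$, and use the welfare objective. This preserves (7). In either case, after scaling,

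$$y_F(S)^\alpha\le\sigma_F(S)\le y_F(S)^\alpha+1.$$

Let $b=\lceil(\beta+1)|X|+C\ln l\rceil$, which bounds both $k$ and the output size. Choose $M=\lceil Kb/p_-\rceil$, where $K$ is a sufficiently large constant depending on $\alpha$ and $\varepsilon$. The construction has polynomial size.

If a hitting set of size $k$ exists, then

$$\rho^\circ\ge\frac{(Mp_-)^\alpha}{(Mp_++b)^\alpha+1}\ge0.99\,(p_-/p_+)^\alpha\ge1.98\,\varepsilon.$$

Guarantee (1) then forces $\rho(S)\ge\varepsilon/4$. On the other hand, a set of at most $b$ seeds that misses some $F$ has

$$\rho(S)\le\frac{b^\alpha+1}{(Mp_-)^\alpha}\le2K^{-\alpha}<\varepsilon/4.$$

Hence $S\cap X$ is a hitting set. By trying every $k\le|X|$, we find a hitting set of size at most $\beta k^*+C\ln l$, where $k^*$ is the optimum.

**Removing the additive term.** Apply the reduction to $t=\lceil\ln^2l_0\rceil$ disjoint copies of an instance with $l_0$ sets, and keep the best solution among the copies. Then $\ln l=(1+o(1))\ln l_0$ and $C\ln l/t=o(1)$. The approximation ratio is at most $d-2+o(1)$ in (a) and (b), and at most $(1-\xi+o(1))\ln l_0$ in (c). By [7, 8], either conclusion implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

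## Appendix B: Proof of Inequality (5)

We use the standard edge-by-edge proof of the BK inequality [3], carrying the decreasing event along.

Number the edges $e_1,\dots,e_m$, and let $\omega,\omega'$ be independent sets of live edges. Let $\omega^i$ agree with $\omega'$ on $e_1,\dots,e_i$ and with $\omega$ elsewhere. Let $\mathcal E_i$ be the event that $\omega\in\mathcal D$ and there exist $I\subseteq\omega^i$ and $J\subseteq\omega$ with

$$I\in\mathcal A,\qquad J\in\mathcal B,\qquad I\cap J\subseteq\{e_1,\dots,e_i\}.$$

The two sides of (5) are $\Pr[\mathcal E_0]$ and $\Pr[\mathcal E_m]$, so it suffices to show that $\Pr[\mathcal E_{i-1}]\le\Pr[\mathcal E_i]$. Condition on both configurations outside $e_i$. If $\mathcal E_{i-1}$ is now impossible, there is nothing to prove. Two cases remain.

*Case 1: $\mathcal E_{i-1}$ holds when $e_i\notin\omega$.* There are witnesses $I,J$ that avoid $e_i$. They are valid for all states of $e_i$, so both $\mathcal E_{i-1}$ and $\mathcal E_i$ reduce to $\omega\in\mathcal D$.

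*Case 2: $\mathcal E_{i-1}$ holds only when $e_i\in\omega$.* Its conditional probability is $p_{e_i}$. Since $\mathcal D$ is decreasing, $\omega\in\mathcal D$ for both states of $e_i$. At most one of the witnesses uses $e_i$. If $I$ does, then $\mathcal E_i$ holds whenever $e_i\in\omega'$. Otherwise it holds whenever $e_i\in\omega$. In both situations its conditional probability is at least $p_{e_i}$. $\square$
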